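# An Exact Analysis of What Small Classification Tasks Certify About a Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

The latent class framework for contrastive learning scores a representation by how well linear classifiers perform on random tasks with few classes. We ask what this score certifies about tasks with many classes, and determine the answer exactly. If every $r$-way task is solved perfectly, then every $k$-way task admits linear accuracy at least $((r-1)m+k/r^m)/k$, where $m=\lfloor\log_r k\rfloor$. This bound is optimal for all $k\ge r\ge2$. Perfect binary classification therefore certifies only about $\log_2k$ times chance accuracy. The same order is attained by log-concave classes with inverse polynomial margins, and nearly the same collapse occurs in dimension $O(\log k)$. For the logistic loss, a margin $\gamma$ on all binary tasks guarantees a $\Theta(\gamma^2)$ relative improvement over chance, and no more.

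## 1 Introduction

A learned representation is often judged by freezing it and training a linear classifier, or *head*, on each of many small tasks. Arora et al. (2019) made this the basis of their theory of contrastive learning. Their benchmark is the average loss on a few randomly chosen latent classes, with the best head for each task. Their experiments also report accuracy on all classes at once, a quantity that they note lies outside their theory.

This suggests a question about the benchmark itself:

> *If a representation solves every $r$-way task, how well must it solve a $k$-way task?*

Without a restriction on the classifier there is nothing to ask, since pairwise separable classes have disjoint supports. For linear heads, it is known that pairwise separability does not imply joint separability (Duda et al., 2001; Daniely et al., 2012). To our knowledge, the size of the gap was not known. We show that almost all of the accuracy can be lost.

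Our contributions are the following:

1. We find the exact worst-case $k$-way accuracy for all $r$ and $k$. A random knockout bracket attains it, and one representation shows that no head does better. For binary tasks with average error $\epsilon$, we determine the worst case up to a constant factor.
2. We show that the collapse persists with inverse polynomial margins, even for arbitrary convex decision regions. It also persists, up to a factor $k^\beta$ for any fixed $\beta>0$, in logarithmic dimension.
3. We determine, up to constants, how a margin on binary tasks transfers to the $k$-way logistic loss.

Sections 2 and 3 give the framework and an overview. Sections 4 and 5 prove the two halves of the exact result, and Section 6 treats dimension and margin. Section 7 discusses related work.

## 2 Framework for Evaluating Representations

### Latent Classes

We follow Arora et al. (2019). There is a finite set $\mathcal C$ of classes with a distribution $\rho$ of full support. Each class $c$ has a distribution $\mathcal D_c$ on $\mathcal X$. A representation is a map $f:\mathcal X\to\mathbb R^d$ with $\|f\|\le1$. We write $P_c$ for the law of $f(x)$ when $x\sim\mathcal D_c$, and $\mu_c$ for its mean. In our examples $f$ is the identity and $\rho$ is uniform, so we specify only the $P_c$.

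### Supervised Tasks

A $k$-way task $\mathcal T$ is a set of $k$ distinct classes with a uniformly distributed label. A head $W=(w_c)_{c\in\mathcal T}$ predicts $c$ on the *cell*
$$A_c=\{z:\langle w_c,z\rangle>\langle w_{c'},z\rangle\text{ for all }c'\in\mathcal T\setminus\{c\}\}.$$
Our guarantees use heads of this form, with ties counted as errors. Our negative results hold even if each score has an additional bias $b_c$.

### Evaluation Metrics

**Definition 2.1 (Accuracy and loss).** For a $k$-way task $\mathcal T$, let
$$\operatorname{acc}(\mathcal T,f)=\sup_W\frac1k\sum_{c\in\mathcal T}P_c(A_c),$$
$$L_{sup}(\mathcal T,f)=\inf_W\frac1k\sum_{c\in\mathcal T}\mathbb E_{z\sim P_c}\log_2\sum_{c'\in\mathcal T}e^{\langle w_{c'}-w_c,z\rangle}.$$
Let $\operatorname{acc}_k(f)$ be the expectation of $\operatorname{acc}(\mathcal T,f)$ over $k$ draws from $\rho$, conditioned on being distinct.

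**Definition 2.2 (Margin).** A task has margin $\gamma$ if some head with all $\|w_c\|\le1$ satisfies $\langle w_c-w_{c'},z\rangle\ge\gamma$, $P_c$-almost surely, for all $c\ne c'$.

A task with positive margin has accuracy $1$ and loss $0$.

## 3 Overview of Analysis and Results

For real $y\ge1$ define
$$\psi_r(y)=(r-1)m+\frac{y}{r^m},\qquad m=\lfloor\log_ry\rfloor .$$
This is the piecewise linear function through the points $(r^m,\,1+(r-1)m)$. It is increasing and concave, and $\psi_r(ry)=\psi_r(y)+r-1$.

**Main Theorem** (Theorems 4.1 and 5.1). *For all $k\ge r\ge2$,*
$$\inf\{\operatorname{acc}_k(f):\operatorname{acc}_r(f)=1\}=\frac{\psi_r(k)}{k},$$
*where the infimum is over all dimensions, representations and latent class models with at least $k$ classes.*

For $r=2$ and $k$ a power of two, the value is $(1+\log_2k)/k$. To certify a constant accuracy on $k$ classes, one must test tasks with $r=\Omega(k)$ classes.

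The extremal example has tiny margins and high dimension. For fixed $r$, neither feature is needed for a collapse. Theorem 5.5 gives accuracy $O(\log k/k)$ with margin $k^{-O(1)}$. Theorem 6.1 gives accuracy $k^{-1+\beta}$ in dimension $O(\log k)$.

These results separate two objects in Arora et al. (2019). Their *mean classifier* uses the row $\mu_c$ in every task. For uniform $\rho$, a union bound shows that its average $k$-way error is at most $k-1$ times its average binary error. Their main guarantee is proved for this classifier, so it extends to larger tasks. The benchmark with trained heads, against which they state their ideal guarantee, has no such property. A representation can be optimal for it and still be close to chance on the full task.

## 4 Guaranteed Multiclass Accuracy

### 4.1 Lower Bound using Knockout Brackets

**Theorem 4.1.** *Let $|\mathcal T|=k\ge r\ge2$. If every $r$-way subtask of $\mathcal T$ has accuracy $1$, then $\operatorname{acc}(\mathcal T,f)\ge\psi_r(k)/k$.*

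We use the fact that a head can simulate a tree of heads. Daniely et al. (2012) proved this for binary trees, and we include the short argument for the version we need.

Consider a rooted tree with at least two leaves, labeled by distinct classes of $\mathcal T$. Each internal node $v$ has a vector $w_{v,u}$ for each child $u$. A point $z$ *reaches* a leaf if, at every node on the path to it, the child on the path has strictly the largest score.

**Lemma 4.2.** *For every such tree, $k\cdot\operatorname{acc}(\mathcal T,f)\ge\sum_{\text{leaves }c}P_c(z\text{ reaches }c)$.*

*Proof.* If $v_0,v_1,\dots$ is the path to $c$, set $w_c=\sum_t\delta^tw_{v_t,v_{t+1}}$. Give each class outside the tree the average of these rows.

Suppose $z$ reaches $c$, and the path to $c'$ branches off at $v_t$. Then $\langle w_c-w_{c'},z\rangle=\delta^t(a+O(\delta))$ with $a>0$. Thus $z\in A_c$ for all small $\delta$. Let $\delta\to0$ and apply Fatou's lemma. ∎

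*Proof of Theorem 4.1.* Fix $\xi>0$. Subtasks with fewer than $r$ classes also have accuracy $1$, by deleting rows. For each subtask of size at most $r$, choose a head within $\xi$ of optimal. By adding small Gaussian noise to the rows, we may assume that ties at nonzero points have probability zero under every $P_c$. Also $P_c(\{0\})=0$, since the origin is always misclassified.

Start with one leaf, labeled by any class, and proceed in rounds $t=0,1,\dots$. At the start of round $t$ there are $r^t$ leaves, and we give each one $r-1$ slots. Place unused classes in the slots uniformly at random until the slots or the classes run out. Each leaf that receives newcomers becomes an internal node. Its children are its old label and its newcomers, and it uses the chosen head for that subtask.

Let $c$ be a newcomer in round $t$. A sample from $P_c$ almost surely reaches exactly one of the $r^t$ current leaves. The leaf that receives $c$ is uniform and independent of the current tree, so it is the leaf reached with probability $r^{-t}$.

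Every later node on the path to $c$ uses a head for a subtask containing $c$. That head errs on $P_c$ with probability at most $r\xi$. With $m=\lfloor\log_rk\rfloor$, the expected sum in Lemma 4.2 is therefore at least
$$1+\sum_{t=0}^{m-1}\frac{(r-1)r^t}{r^t}+\frac{k-r^m}{r^m}-k^2r\xi=\psi_r(k)-k^2r\xi .$$
Let $\xi\to0$. ∎

### 4.2 Imperfect Binary Tasks

**Theorem 4.3.** *Let $0<\epsilon\le1/4$ and $k\ge2$. Among models with uniform $\rho$ and $\operatorname{acc}_2(f)\ge1-\epsilon$, the infimum of $\operatorname{acc}_k(f)$ is*
$$\Theta\!\left(\frac{\min\{\log k,\ 1/\epsilon\}}{k}\right).$$
*More precisely, every such model has $\operatorname{acc}_k(f)\ge(m+1)(1-m\epsilon)/k$ for all integers $1\le m\le\log_2k$.*

The proof is in Appendix A.1. In the worst case, reducing the binary error below $1/\log k$ improves the guarantee by only a constant factor.

## 5 Limitations of Small Tasks

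### 5.1 A Matching Construction

**Theorem 5.1.** *For all $N\ge r\ge2$ and $\eta>0$ there is a finitely supported model with $N$ classes in which every $r$-way task has positive margin, and every task with $k\ge r$ classes satisfies*
$$\operatorname{acc}(\mathcal T,f)\le\frac{\psi_r(k)}{k}+\eta .$$

The construction gives each $r$-way task its own block of coordinates. It then spreads the coordinates over widely separated scales, so that a comparison between two rows of a head depends on only one block. The scale is random, which prevents a head from undoing it.

Call $\Lambda>1$ *good* for a set $U$ of positive numbers if no ratio of two elements of $U$ lies in $[\Lambda^{1/2},\Lambda^{d+1}]$.

**Lemma 5.2.** *For all $n,d\ge1$, $K\ge2$ and $\eta>0$ there is a finite set $\mathcal L\subset[K,\infty)$ such that, whenever $|U|\le n$, all but an $\eta$ fraction of $\mathcal L$ is good for $U$.*

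*Proof.* Take $\Lambda_t=K^{(2d+3)^t}$ for $0\le t<\lceil n^2/\eta\rceil$. The forbidden intervals are disjoint, so each of the at most $n^2$ ratios rules out at most one $t$. ∎

**The model.** Let $T_1,\dots,T_D$ list the $r$-subsets of $\mathcal C=[N]$. The coordinates are the pairs $(a,l)$ with $l\in T_a$, so $d=rD$. Let $\Omega$ consist of the tuples $\omega=(\pi_1,\dots,\pi_D)$, where $\pi_a:T_a\to[r]$ is an ordering of $T_a$. Define
$$z(\omega,\Lambda)_{a,l}=\Lambda^{-r(a-1)-\pi_a(l)} .$$
The exponents are a permutation of $1,\dots,d$.

Write $\pi^c$ for the ordering obtained from $\pi$ by moving $c$ to the end. Write $\omega^c$ for the result of doing this in every block that contains $c$. Take $\mathcal L$ from Lemma 5.2 with $K=d^2$ and $n=N^2(d+1)$. The distribution $P_c$ is the law of $z(\omega^c,\Lambda)$, for independent uniform $\omega\in\Omega$ and $\Lambda\in\mathcal L$.

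Under a class $c\in T_a$, the coordinate $(a,c)$ is strictly the smallest in its block. Hence the head $w_l=-e_{a,l}$ solves $T_a$ with positive margin.

Now fix a task $\mathcal T$ and a head, possibly with biases. Because the support is finite, we can perturb the biases to be distinct without losing any correct prediction. Treat the bias as a coordinate with value $1=\Lambda^0$. Let $U$ be the set of absolute values of the nonzero entries in all differences of rows.

A *first-element condition* on orderings of a set $T$ has the form "the first element of $B$ lies in $B^+$", where $B^+\subseteq B\subseteq T$ and $B\ne\emptyset$. We need two lemmas about these conditions.

**Lemma 5.3 (Cells are products).** *If $\Lambda$ is good for $U$, the cells of the head partition $\Omega$. Each nonempty cell is a product $\prod_aC_a$, where $C_a$ is an intersection of first-element conditions on orderings of $T_a$.*

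*Proof.* Let $u$ be a difference of two rows, and put $M=\max_\alpha|u_\alpha|>0$ and
$$E=\{\alpha:|u_\alpha|>M\Lambda^{-1/2}\}.$$
By goodness, entries outside $E$ have size less than $M\Lambda^{-d-1}$.

Let $\alpha$ be the element of $E$ with the smallest exponent $t$. Its term in the score difference has size greater than $M\Lambda^{-t-1/2}$. Each of the other $d$ terms has size at most $M\Lambda^{-t-1}$. Since $\Lambda\ge d^2$, the score difference is nonzero and has the sign of $u_\alpha$.

If $E$ contains the bias coordinate, this sign is constant. Otherwise let $a$ be the first block that meets $E$. Then $\alpha$ is the $\pi_a$-first element of $E$ in that block, so the comparison is a first-element condition on $\pi_a$. A cell is an intersection of such comparisons. ∎

**Lemma 5.4 (Few moves leave a cell).** *Let $|T|=r$, and let $C$ be an intersection of first-element conditions with probability $p>0$ under a uniform ordering $\pi$. Then*
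$$\mathbb E\big[\#\{c\in T:\pi^c\notin C\}\,\big|\,\pi\in C\big]\le\min\{1/p,\,r\}-1 .$$

*Proof.* Moving the last element changes nothing, which gives the bound $r-1$.

If $c$ is uniform on $T$, then $\pi^c$ is a uniform ordering. Therefore
$$\sum_c\Pr[\pi\in C,\ \pi^c\notin C]=\sum_c\Pr[\pi\notin C,\ \pi^c\in C].$$
Suppose $\pi\notin C$. Choose a violated condition $(B,B^+)$, and let $b$ be the first element of $B$. Moving any $c\ne b$ to the end leaves $b$ first in $B$, so the condition remains violated. At most one $c$ can therefore have $\pi^c\in C$, and the right side is at most $1-p$. Divide by $p$. ∎

*Proof of Theorem 5.1.* Bad scales contribute at most $\eta$ to the accuracy. Fix a good scale and let $g:\Omega\to\mathcal T$ be the prediction. If $g(\omega^c)=c$, then either $c=g(\omega)$ or $g(\omega^c)\ne g(\omega)$. Hence
$$\sum_{c\in\mathcal T}\Pr[g(\omega^c)=c]\le\mathbb E\big[1+\#\{c:g(\omega^c)\ne g(\omega)\}\big].\tag{1}$$

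Condition on a nonempty cell $A=\prod_aC_a$, and let $p_a$ be the probability of $C_a$. If $\omega^c$ leaves $A$, then $\pi_a^c$ leaves $C_a$ for some block containing $c$. Given $A$, the ordering $\pi_a$ is uniform on $C_a$. By Lemma 5.4, the conditional expectation of the bracket in (1) is at most
$$1+\sum_a\big(\min\{1/p_a,r\}-1\big).\tag{2}$$

For $y,s\ge1$ we have
$$\psi_r(ys)\ge\psi_r(y)+\min\{s,r\}-1 .$$
Indeed, the left side is concave and increasing in $s$, and equality holds at $s=1$ and $s=r$. Applying this once per block, starting from $\psi_r(1)=1$, bounds (2) by $\psi_r(1/\Pr[A])$.

Finally, Jensen's inequality over the at most $k$ nonempty cells gives
$$\sum_A\Pr[A]\,\psi_r\!\left(\frac1{\Pr[A]}\right)\le\psi_r(k).\qquad∎$$

### 5.2 Collapse with Polynomial Margins

A different argument gives the same order in $k$ for simple classes with a single noise scale. It uses only the convexity of the cells.

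**Theorem 5.5.** *For all $N\ge r\ge2$ there is a model with $N$ classes, each uniform on an axis-parallel box, in which every $r$-way task has margin $N^{-3r/2}$. Moreover, for every $k$-way task and every partition $(A_c)_{c\in\mathcal T}$ of $\mathbb R^d$ into convex Borel sets,*
$$\frac1k\sum_{c\in\mathcal T}P_c(A_c)\le\frac{3+4r\ln k}{k}.$$

The cells of a head extend to such a partition by breaking ties in a fixed order. The key step is that a log-concave density cannot be small near the center of a cube without paying in entropy, and the payment is linear in the deficit.

**Lemma 5.6.** *Let $h$ be a log-concave probability density with respect to the uniform distribution on $Q=[-1,1]^n$, and let $\mathrm{KL}=\mathbb E_Q[h\ln h]$. For all $y\in Q$,*
$$1-h(y)\le4\,\mathrm{KL}+2\|y\|_1 .$$

*Proof.* Extend $\phi=\sqrt h$ by zero, and work in $L^2(2^{-n}dx)$, where $\|\phi\|=1$. Let $R\phi(x)=\phi(2y-x)$, so $R$ is an isometry. Log-concavity gives $\phi(x)\phi(2y-x)\le h(y)$. Integrating over $Q$,
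$$1-h(y)\le1-\langle\phi,R\phi\rangle=\tfrac12\|\phi-R\phi\|^2\le4\|\phi-1_Q\|^2+\|1_Q-R1_Q\|^2 .$$
By Jensen's inequality,
$$\|\phi-1_Q\|^2=2-2\mathbb E_Q\sqrt h\le-2\ln\mathbb E_Q\sqrt h\le\mathrm{KL}.$$
Also $\|1_Q-R1_Q\|^2=2-2\prod_i(1-|y_i|)\le2\|y\|_1$. ∎

*Proof of Theorem 5.5.* Use the blocks of Section 5.1 and set $\xi=N^{-r}$. Under $P_c$, each block $T_a\ni c$ is fixed to $\xi e_{a,c}$. All other coordinates are independent and uniform on $[-1,1]$. The head $w_l=e_{a,l}$ solves $T_a$ with gap $\xi$. Scaling the data by $d^{-1/2}$, where $d\le N^r$, gives the norm and margin bounds. This scaling preserves convexity, so we omit it below.

Let $I_c$ be the set of coordinates fixed by $c$, and let $y_c$ be their values. Each coordinate lies in exactly $r$ of the sets $I_c$, and
$$\sum_c\|y_c\|_1=\xi N\tbinom{N-1}{r-1}\le1 .$$
Let $P$ be uniform on $[-1,1]^d$, and put $p_j=P(A_j)$.

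Fix $j$ with $p_j>0$. Marginals of log-concave functions are log-concave (Prékopa, 1973). So the marginal of $P(\cdot\mid A_j)$ on $I_c$ has a log-concave density $h_c$, given by normalized section volumes, and $P_c(A_j)=p_jh_c(y_c)$.

Let $\mathrm{KL}_c$ be the relative entropy of this marginal. Write $\ln(1/p_j)$, the relative entropy of $P(\cdot\mid A_j)$ from $P$, as a sum of coordinate terms by the chain rule. By convexity, $\mathrm{KL}_c$ is at most the sum of the terms indexed by $I_c$. This gives Shearer's inequality $\sum_c\mathrm{KL}_c\le r\ln(1/p_j)$. By Lemma 5.6,
$$\sum_c\big(p_j-P_c(A_j)\big)_+\le p_j\big(4r\ln(1/p_j)+2\big).$$
Cells with $p_j=0$ contribute nothing to such a sum. Since the cells form a partition,
$$\sum_{c\in\mathcal T}P_c(A_c)=\sum_{c\in\mathcal T}\Big[p_c+\sum_{j\ne c}\big(p_j-P_c(A_j)\big)\Big]\le3+4r\sum_jp_j\ln\frac1{p_j}\le3+4r\ln k.\qquad∎$$

## 6 Low Dimension and Constant Margin

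### 6.1 Logarithmic Dimension

Representations often have fewer dimensions than there are classes. Letting tasks share coordinates shows that this does not prevent the collapse.

**Theorem 6.1.** *Let $k\ge r\ge2$ and $0<\theta\le1/4$. Put $d=\lceil r\theta^{-r}\ln(2k)\rceil$ and $L=\log_2\frac1{2\theta}$. There is a model with $k$ classes in $\mathbb R^d$ such that $\operatorname{acc}_r(f)=1$ and*
$$\operatorname{acc}_k(f)\le\frac{2+(1+\log_2k)\,(32dk^2)^{1/L}}{k}.$$

The proof is in Appendix A.2. Two choices of $\theta$ are of interest, for fixed $r$ and large $k$:

- A small constant $\theta$ gives accuracy at most $k^{-1+\beta}$ in dimension $O_{r,\beta}(\log k)$, for any $\beta>0$.
- Taking $\theta=k^{-\delta/(2r)}$ gives the optimal order $O_{r,\delta}(\log k/k)$ in dimension at most $k^\delta$, for any $\delta>0$.

### 6.2 Logistic Loss under a Margin

The zero head has logistic loss $\log_2k$. A margin on binary tasks guarantees a fixed fraction of this as an improvement, and the fraction is quadratic in the margin.

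**Theorem 6.2.** *There are universal constants $c_1,c_2>0$ such that the following hold for all $k\ge3$.*

*(a) If every binary subtask of a $k$-way task $\mathcal T$ has margin $\gamma$, then $L_{sup}(\mathcal T,f)\le(1-c_1\gamma^2)\log_2k$.*

*(b) For every $0<\gamma\le2/15$ there is such a task, in dimension $O(\log k)$, with $L_{sup}(\mathcal T,f)\ge(1-c_2\gamma^2)\log_2k$.*

The proof is in Appendix A.3. In particular, zero loss on all binary tasks certifies no improvement over the zero head on three classes.

## 7 Related Work

The closest work is by Daniely et al. (2012), who compare multiclass methods as hypothesis classes. They show that linear heads can simulate trees of halfspaces, which is the idea behind Lemma 4.2. They also show that all-pairs classifiers are strictly more expressive than linear heads once $k$ exceeds a constant. That theorem states no rate in $k$. Our Main Theorem determines the worst-case loss for pairwise separable classes exactly, and does the same for every $r$.

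Elimination tournaments are a familiar way to combine binary classifiers (Platt et al., 2000; Beygelzimer et al., 2009). Those constructions need not produce a linear head. Our bracket is limited to one leaf per class so that it does.

Zheng et al. (2018) extrapolate accuracy from few classes to many. They assume that each class is scored independently of the others in the task, as the mean classifier does, and they note that multinomial logistic regression violates this. Our results show that, for heads trained per task, some assumption of this kind is necessary. Nozawa and Sato (2021), Ash et al. (2022) and Awasthi et al. (2022) study how the number of negative samples affects downstream loss. Our question concerns the evaluation and applies to any representation, however it was trained.

Several proof ideas have known ancestors. For $r=2$, the step from (1) to (2) adapts the standard bound on average sensitivity by the logarithm of decision tree size (O'Donnell, 2014). Theorem 6.2(a) combines Sudakov's minoration with the equalizing biases of Aurenhammer et al. (1998). It is close in spirit to the soft minoration inequalities of Liu (2023).

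## 8 Numerical Illustration

The table evaluates the Main Theorem at the task sizes used by Arora et al. (2019). The last column is the top-1 accuracy they report for unsupervised representations with a trained output layer. We ran no experiments.

| Dataset | $k$ | $r$ | Top-1 certified by perfect $r$-way accuracy | Reported top-1 |
|---|---|---|---|---|
| CIFAR-100 | 100 | 2 | 7.56% | 36.9% |
| CIFAR-100 | 100 | 5 | 12.00% | 36.9% |
| Wiki-3029 | 3029 | 2 | 0.41% | 38.7% |
| Wiki-3029 | 3029 | 10 | 0.99% | 38.7% |

The reported accuracies are far above what even a perfect score with per-task heads would certify. Explaining them requires further structure, such as a good mean classifier.

## 9 Conclusion

Perfect performance on $r$-way tasks certifies accuracy exactly $\psi_r(k)/k$ on $k$-way tasks. Guarantees meant to extend to many classes should therefore control a head shared across tasks, or make use of a margin.

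Two regimes remain open. We have not determined the worst-case accuracy in fixed dimension. At constant margin, we have determined the worst-case logistic loss but not the worst-case accuracy.

## A Deferred Proofs

### A.1 Proof of Theorem 4.3

**Lower bound.** Choose binary heads within $\xi$ of optimal and with no ties away from the origin, as in Theorem 4.1. Draw a uniform task, and fill a bracket of $m$ rounds with a uniformly random sequence of $2^m$ of its classes.

Let $\nu=\sum_cP_c$ and $p_c=dP_c/d\nu$. The sum in Lemma 4.2 equals $\int p_{g(z)}(z)\,d\nu(z)$, where $g(z)$ is the leaf reached. The integrand is zero if no leaf is reached.

Fix $z\ne0$ with no ties, and reveal only the positions that it meets. These hold the initial class $c_0$ and one newcomer per round, $c_1,\dots,c_m$. Each newly revealed class is uniform among the unrevealed ones. Hence $(c_0,\dots,c_m)$ is a uniform sequence of distinct classes, whatever $z$ is.

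If $c_t$ beats every other $c_s$ at $z$, then $g(z)=c_t$. By a union bound, the expected integral is at least
$$\sum_{t=0}^m\mathbb E\,P_{c_t}\big(c_t\text{ beats every }c_s,\ s\ne t\big)\ge(m+1)\big(1-m(\epsilon+\xi)\big).$$
Let $\xi\to0$. The choice $m=\min\{\lfloor\log_2k\rfloor,\lfloor1/(2\epsilon)\rfloor\}$ gives the stated order.

**Upper bound.** Theorem 5.1 gives $O(\log k/k)$. For the other term, take $n=\lceil1/(2\epsilon)\rceil$ distinct unit vectors in the plane, and concentrate $k$ classes on each.

A binary task has accuracy $1$ unless its classes share a vector. This happens with probability at most $1/n$, and then the accuracy is $1/2$. Thus $\operatorname{acc}_2(f)\ge1-\epsilon$. A head assigns each vector to at most one class, so $\operatorname{acc}_k(f)\le n/k\le1/(\epsilon k)$. ∎

### A.2 Proof of Theorem 6.1

Draw $\sigma\in\{-1,0,1\}^{k\times d}$ with independent entries, each nonzero value having probability $\theta$. Under class $c$, set $s_e=\sigma_{c,e}$ where this is nonzero, and draw the other $s_e$ as independent uniform signs. The data point is $(\Lambda^{-e}s_e)_{e=1}^d$. Here $\Lambda$ is independent and uniform on the set from Lemma 5.2 with $K=(2dk)^2$, $n=k^2(d+1)$ and $\eta=1/k$.

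**Step 1 (small tasks).** Fix a set of between $2$ and $r$ classes. With probability at least $\theta^r$, a given column of $\sigma$ is nonzero and nonconstant on this set. So every such set has such a column, except with probability at most $k^re^{-d\theta^r}\le1/4$. Splitting recursively on these columns and applying Lemma 4.2 gives $\operatorname{acc}_r(f)=1$.

**Step 2 (no tree fits many classes).** Consider decision trees on the signs $s_e$ with $n\ge2$ leaves labeled by distinct classes, and with no coordinate repeated on a path. There are at most $(4dk)^n$ of them.

For a leaf $c$ and a coordinate $e$ on its path, call $(c,e)$ a *miss* if $\sigma_{c,e}$ is not the sign that the path requires. A class with $u$ misses reaches its leaf with probability at most $2^{-u}$.

Put $B=(32dk^2)^{1/L}$, and suppose that an integer $u\ge0$ satisfies $n2^{-u}\ge B$. A fixed tree has $H\ge n\log_2n$ pairs $(c,e)$, and they involve distinct entries of $\sigma$. The probability of at most $nu$ misses in total is at most
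$$2^H\theta^{H-nu}=2^{nu}(2\theta)^{H-nu}\le k^n(n2^{-u})^{-Ln}\le(32dk)^{-n}.$$
For each $n$, take the largest such $u$ and sum over trees. The total failure probability is at most $\sum_{n\ge2}8^{-n}<1/4$. We may therefore fix $\sigma$ satisfying Step 1 and the following property:

$(*)$ Every such tree with $n$ leaves and at most $nu$ misses has $n2^{-u}<B$.

**Step 3 (heads are trees).** Fix a head with distinct biases and a good scale $\Lambda$, as in Section 5.1. Treat the bias as coordinate $0$, with $s_0=1$. Restrict the head to a set $S$ of at least two classes whose cells on the sign cube are nonempty. We claim that the restriction is a tree as in Step 2.

Let $M$ be the largest value of $\Lambda^{-e}|w_{c,e}-w_{c',e}|$ over $c,c'\in S$ and coordinates $e$, and let it be attained at $e$. By goodness, a ratio of two nonzero differences lies in $(\Lambda^{-1/2},\Lambda^{1/2})$, above $\Lambda^{d+1}$, or below $\Lambda^{-d-1}$. Since $M$ is maximal, every weighted difference at another coordinate is at most $M\Lambda^{-1/2}$.

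Sort $S$ by $w_{c,e}$ and cut at the largest gap. For two classes on opposite sides, coordinate $e$ contributes at least $M/k$ in absolute value. The other coordinates together contribute at most $dM\Lambda^{-1/2}<M/k$. So $s_e$ decides which side contains the winner. Recursing on both sides gives a decision tree. It never queries coordinate $0$ or repeats a coordinate on a path, because either would make some cell empty.

**Step 4 (summing).** Let $a_c$ be the accuracy on class $c$ at this scale. Classes with $a_c\le1/k$ contribute at most $1$ to $\sum_ca_c$. Split the others into at most $1+\log_2k$ groups $S_u$, on which $2^{-u-1}<a_c\le2^{-u}$.

Restricting the head to $S_u$ only enlarges its cells. If $|S_u|\ge2$, each class thus has at most $u$ misses in the tree from Step 3, and $(*)$ gives $|S_u|2^{-u}<B$. A group of size one contributes at most $1\le B$. Bad scales contribute at most $k\eta=1$ to the expected sum. The total is at most $2+(1+\log_2k)B$. ∎

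### A.3 Proof of Theorem 6.2

We compute losses in nats.

**(a)** The margin gives $\|\mu_c-\mu_{c'}\|\ge\gamma$ for $c\ne c'$. Let $g\sim N(0,I_d)$. Sudakov's minoration (Ledoux and Talagrand, 1991) states that any $h$ points at mutual distance at least $\gamma$ satisfy $\mathbb E\max_c\langle g,\mu_c\rangle\ge c_0\gamma\sqrt{\ln h}$, for a universal $c_0>0$.

Number the classes $1,\dots,k$. For $b\in\mathbb R^k$ with mean $\bar b$, define
$$F(b)=\mathbb E\max_c\big(\langle g,\mu_c\rangle+b_c\big)-\bar b .$$
This function is unchanged by adding a constant to $b$, and $F(b)\ge\max_cb_c-\bar b$. So it has a minimizer $b$. The maximizing index $J$ is almost surely unique, and $\partial_cF=\Pr[J=c]-1/k$. At the minimizer, $J$ is therefore uniform, and $\lambda:=F(b)=\mathbb E\langle g,\mu_J\rangle$.

Renumber so that $b_1\ge\dots\ge b_k$, and let $h=\lfloor k/2\rfloor+1\ge\sqrt k$. The expected maximum in $F$ is at least $b_1$, and also at least $b_h+c_0\gamma\sqrt{\ln h}$. Since $\bar b\le(b_1+b_h)/2$, averaging these bounds gives $\lambda\ge\frac12c_0\gamma\sqrt{\ln h}$.

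Use the head $w_c=\lambda\,\mathbb E[g\mid J=c]$. Its average score on the true class is $\frac1k\sum_c\langle w_c,\mu_c\rangle=\lambda^2$. For $\|z\|\le1$, Jensen's inequality gives
$$\frac1k\sum_ce^{\langle w_c,z\rangle}\le\mathbb E\,e^{\lambda\langle g,z\rangle}\le e^{\lambda^2/2}.$$
The loss is thus at most $\ln k-\lambda^2/2\le(1-c_0^2\gamma^2/16)\ln k$.

**(b)** Let $d=\lceil200\ln k\rceil$. Draw the columns of $\sigma\in\{-1,0,1\}^{k\times d}$ independently, each uniform among columns with exactly $\lfloor k/3\rfloor$ entries of each nonzero sign. The fraction of zeros in a column is $q\ge1/3$.

Two rows have opposite nonzero signs in a given column with probability at least $2/25$. By Chernoff's bound, they do so in fewer than $d/25$ columns with probability at most $e^{-d/100}\le k^{-2}$. Fix $\sigma$ for which every pair has at least $d/25$ such columns.

Put $\delta=5\gamma/2\le1/3$. Let $Y$ be the true label, and let $J$ be an independent uniform label. Given $J$, draw independent signs $s_e$ with means $\delta\sigma_{J,e}/q$, independently of $Y$. Set
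$$z_e=d^{-1/2}\big(\delta\,\sigma_{Y,e}+\mathbf 1\{\sigma_{Y,e}=0\}\,s_e\big).$$
Then $\|z\|\le1$. For a pair of classes, let each row of the head be that class's normalized sign vector on the columns where the two have opposite signs. This gives margin at least $2\delta/5=\gamma$.

The columns of $\sigma$ sum to zero, so for every $c$,
$$\mathbb E[z\mid Y=c]=d^{-1/2}\delta\,\sigma_c=\mathbb E[z\mid J=c].$$
The logistic loss depends on the label only through its expected score. Every head therefore has the same loss for predicting $Y$ as for predicting $J$. The latter is at least $H(J\mid z)=\ln k-I(J;z)$.

A sign with mean $a$ has relative entropy at most $a^2$ from a uniform sign. Hence
$$I(J;z)\le I(J;s,Y)=I(J;s)\le d(\delta/q)^2\le9\delta^2d=O(\gamma^2\ln k).\qquad∎$$
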